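\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hC}{\hat{C}}
\newcommand{\bw}{\bar{w}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\one}{\mathbf{1}}

\title{The Average Stability of SGD on Ill-conditioned Data.\\ Rate $(d/n)^{3/4}$ in General, and $d/n$ after Random Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exp-concave generalized linear models, Gonen and Shalev-Shwartz proved that empirical risk minimization has average stability $O(d/n)$, however ill-conditioned the data. They argued that Stochastic Gradient Descent (SGD) inherits this rate. We study this question for multi-pass proximal SGD with any number of steps and any step sizes up to the inverse smoothness, so that the algorithm need not converge. We show that:
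a) The worst-case expected generalization error of averaged SGD is $(d/n)^{3/4}$, up to logarithmic factors. The rate $d/n$ fails even for projected SGD on a three-dimensional least squares problem.
b) If a constant fraction of the examples receive random weights before training, the average stability of averaged SGD is $O(d/n)$ on every sample.
The upper bounds involve no condition number, norm or training time. Up to logarithmic factors they also hold for the iterates themselves, on average over time.
\end{abstract}

\section{Introduction}

Stability is the standard explanation for the small gap between the training and test errors of SGD. The bounds of Hardt, Recht and Singer \cite{hardt} for convex losses come in two forms. One grows with the training time. The other holds at all times but grows with the condition number. Neither says much about a long run on ill-conditioned data.

For empirical risk minimization (ERM) over generalized linear models, Gonen and Shalev-Shwartz \cite{gss} removed the condition number. Since ERM makes the same predictions in every coordinate system, one may whiten the data in the analysis. This gives average stability $2\rho^2d/(\alpha n)$ for $n$ examples in dimension $d$, where $\rho$ and $\alpha$ are the Lipschitz and strong convexity parameters of the scalar loss. In their Section 4.2 they view SGD as an approximate ERM and assert the same rate for it.

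The predictions of SGD, however, do depend on the coordinate system. With a constant step size, SGD need not even approach the ERM. To our knowledge, the best bound in this regime that is free of both conditioning and training time has been the rate $\sqrt{d/n}$, which uniform convergence gives for every algorithm. Our main finding is the following:
\begin{center}
Without assumptions on conditioning, averaged SGD generalizes at the rate $\tilde\Theta((d/n)^{3/4})$.\\
Random weights on the examples restore the rate $d/n$ of ERM.
\end{center}
The weights are drawn once, do not depend on the data, and may equal $1$ for $99\%$ of the examples.

Both rates have the same source. The sensitivity of SGD to \emph{infinitesimal} changes of the examples always sums to $O(d)$. Deleting an example is a finite change, and its effect can be polynomially larger. Continuous weights bound the finite change by an expected derivative. Plain SGD is then analyzed by comparing it with a run in which few examples are reweighted.

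Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the bound for reweighted SGD. Section~\ref{sec:impl} derives the bound for plain SGD and two further consequences. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:related} compares with earlier work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup}

We use the model of \cite{gss}. The sets $\cW,\cX\subset\reals^d$ are compact and convex, and the risk is
\[
L(w)=\bE_{(x,y)\sim\cD}[\phi_y(w^\top x)],
\]
which we assume finite. Each $\phi_y$ is twice continuously differentiable on the interval $\{w^\top x: w\in\cW,\ x\in\cX\}$, and on this interval

\medskip
\noindent\textbf{(A1)} $|\phi_y'|\le\rho$, \qquad\qquad \textbf{(A2)} $\phi_y''\ge\alpha>0$.
\medskip

\noindent In particular, any two predictions differ by at most $2\rho/\alpha$. Linear regression with labels and predictions in $[-Y,Y]$ has $\phi_y(z)=\frac12(z-y)^2$, $\rho=2Y$ and $\alpha=1$. Logistic regression with bounded predictions is also covered.

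For a sample $S=((x_i,y_i))_{i=1}^n$, write $\ell_i(w)=\phi_{y_i}(w^\top x_i)$, $\hL=\frac1n\sum_i\ell_i$ and $\hC=\frac1n\sum_ix_ix_i^\top$. For a matrix $C\succeq0$, let $\|w\|_C^2=w^\top Cw$, and let $C^\dagger$ be the pseudo-inverse.

\subsection{Plain and Reweighted SGD}

Fix, independently of the data, a point $w_0\in\cW$, step sizes $\eta_1,\dots,\eta_T>0$ and a continuous convex penalty $R$ on $\cW$. The proximal map
\[
\Pi_t(w')=\arg\min_{w\in\cW}\ \tfrac12\|w-w'\|^2+\eta_tR(w)
\]
is non-expansive. For $R=0$ it is the projection onto $\cW$. The only restriction on the step sizes is the usual one:

\medskip
\noindent\textbf{(A3)} $\eta_t\,\phi_y''(w^\top x)\,\|x\|^2\le1$ for all $t,w,x,y$.
\medskip

Let $q\in[0,1/2]$. Form $B\subseteq[n]$ by including each index independently with probability $q$. Draw $V_i$ uniformly from $[0,1]$, independently for $i\in B$, and set $V_i=1$ for $i\notin B$. The algorithm $\mathrm{SGD}(q)$ draws independent uniform indices $j_1,\dots,j_T\in[n]$ and computes
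\[
w_t=\Pi_t\big(w_{t-1}-\eta_tV_{j_t}^2\,\nabla\ell_{j_t}(w_{t-1})\big).
\]
We call $\mathrm{SGD}(0)$ \emph{plain SGD}. Put
\[
H=\sum_{t=1}^T\eta_t,\qquad \bw=\frac1H\sum_{t=1}^T\eta_tw_{t-1},\qquad \Lambda=1+\ln\frac{H}{\min_t\eta_t}.
\]
For a constant step size, $\Lambda=1+\ln T$.

Replacing $(\phi,R,\eta_t)$ by $(\phi/\alpha,R/\alpha,\alpha\eta_t)$ does not change the iterates. \emph{We therefore take $\alpha=1$ in all proofs.}

\subsection{Stability}

Let $w$ be an output of the algorithm, that is, $\bw$ or one of the iterates. Let $w^{-i}$ be the same output when $V_i$ is set to $0$ and all other randomness is kept. The \emph{average stability} and the \emph{expected generalization error} are
\[
\Delta(S,w)=\frac1n\sum_{i=1}^n\bE\big[\,|\ell_i(w^{-i})-\ell_i(w)|\ \big|\ S\big],
\qquad
\gen(w)=\bE[L(w)-\hL(w)],
\]
where the second expectation includes $S\sim\cD^n$. Unlike \cite{gss}, we take absolute values in $\Delta$, which makes upper bounds stronger. The next lemma is the usual link between the two quantities \cite{be,ssss}.

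\begin{lemma}\label{lem:gen}
Let $((x_i',y_i'))_{i=1}^n$ be an independent copy of $S$. Then
\[
|\gen(w)|\le\frac\rho n\sum_{i=1}^n\bE\Big[|x_i^\top(w-w^{-i})|+|x_i'^\top(w-w^{-i})|\Big].
\]
\end{lemma}
\begin{proof}
Let $\ell_i'$ be the loss on $(x_i',y_i')$. Then $\bE L(w)=\bE\ell_i'(w)$. Also $\bE\ell_i'(w^{-i})=\bE\ell_i(w^{-i})$, since $w^{-i}$ depends on neither example. Subtract, average over $i$ and apply (A1).
\end{proof}

We also need a one-step energy inequality. It is a form of the $H^\infty$ inequality for the LMS algorithm \cite{hsk,ah}.

\begin{lemma}\label{lem:energy}
Let $\delta,\xi\in\reals^d$, $f\in\reals$ and $\beta\ge1$, with $\beta\|\xi\|^2\le1$. Then
\[
\|(I-\beta\xi\xi^\top)\delta+f\xi\|^2+(\xi^\top\delta)^2\le\|\delta\|^2+f^2 .
\]
\end{lemma}
\begin{proof}
With $z=\xi^\top\delta$, the first term is at most
$\|\delta\|^2+2z(f-\beta z)+(f-\beta z)^2/\beta=\|\delta\|^2+f^2/\beta-\beta z^2$.
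\end{proof}

\section{Reweighted SGD is as Stable as ERM}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A1--3) and let $q\in(0,1/2]$. For every sample $S$, $\mathrm{SGD}(q)$ satisfies
\[
\Delta(S,\bw)\le\frac{14}{\sqrt q}\cdot\frac{\rho^2d}{\alpha n},
\qquad\qquad
\frac1H\sum_{t=1}^T\eta_t\,\Delta(S,w_{t-1})\le\frac{10\sqrt\Lambda}{\sqrt q}\cdot\frac{\rho^2d}{\alpha n}.
\]
For every $\cD$, the same bounds with doubled constants hold for $|\gen(\cdot)|$ in place of $\Delta(S,\cdot)$.
\end{theorem}

\begin{remark}
SGD with a fixed preconditioner, and the proximal step in the matching norm, is SGD in other coordinates. The theorem thus holds with the same constants for every preconditioner under which (A3) holds.
\end{remark}

\subsection{The Linearized Algorithm}

We may assume that each $\Pi_t$ is smooth. Indeed, we only use that $\Pi_t$ is a non-expansive map into $\cW$. Convolving it with a smooth probability density supported on a small ball preserves both properties. As the radius tends to zero the iterates converge, and our bounds pass to the limit by bounded convergence.

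Fix $S$ and the weights. Let $P_t$ be the Jacobian of $\Pi_t$ at the point where it is applied, so that $\|P_t\|\le1$. Let $\phi'_t$ and $\beta_t$ be the first and second derivatives of $\phi_{y_{j_t}}$ at $w_{t-1}^\top x_{j_t}$. Define
\[
\xi_t=\sqrt{\eta_t}\,V_{j_t}x_{j_t},\qquad J_t=P_t(I-\beta_t\xi_t\xi_t^\top),\qquad
\psi_{t,s}=J_{t-1}\cdots J_{s+1}P_s\xi_s\quad(s<t),
\]
and $\psi_{t,s}=0$ for $s\ge t$. Thus $\psi_{t,s}$ is the response of $w_{t-1}$ to an infinitesimal push along $\xi_s$ at step $s$. By the chain rule,
\begin{equation}\label{eq:deriv}
\frac{\partial w_{t-1}}{\partial V_i}=-2\sum_{s:\,j_s=i}\sqrt{\eta_s}\,\phi_s'\,\psi_{t,s}.
\end{equation}
Write $\bar\psi_s=\sum_t\eta_t\psi_{t,s}$ and $C=\frac1n\sum_iV_i^2x_ix_i^\top$.

The next lemma plays the role of the invariance theorem of \cite{gss}. We cannot whiten the trajectory. Instead we encode its response in a contraction that acts on the time index, and such a map commutes with whitening.

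\begin{lemma}\label{lem:response}
Assume (A2--3). With expectations over $j_1,\dots,j_T$,
\[
\text{(a)}\quad\bE\sum_s\|\bar\psi_s\|_C^2\le4Hd,
\qquad\qquad
\text{(b)}\quad\bE\sum_s\Big(\sum_t\eta_t\|\psi_{t,s}\|_C\Big)^2\le\Lambda Hd .
\]
\end{lemma}
\begin{proof}
Let $K$ be the $T\times T$ matrix with entries $K_{t,s}=\xi_t^\top\psi_{t,s}$. Given $f\in\reals^T$, set $\delta_0=0$ and $\delta_t=J_t\delta_{t-1}+f_tP_t\xi_t$. Then $\xi_t^\top\delta_{t-1}=(Kf)_t$, so Lemma~\ref{lem:energy} gives
\[
\|\delta_t\|^2+(Kf)_t^2\le\|\delta_{t-1}\|^2+f_t^2 .
\]
Summing over $t$ shows that $\|K\|\le1$ for every sequence of indices.

Let $\bE_{t-1}$ denote expectation given $j_1,\dots,j_{t-1}$. These indices determine $\psi_{t,s}$, and $\bE_{t-1}[\xi_t\xi_t^\top]=\eta_tC$.

\emph{(a)} Let $\zeta_t=(C^\dagger)^{1/2}\xi_t$. Then $\bE\sum_t\|\zeta_t\|^2=H\,\mathrm{rank}(C)\le Hd$, and
\[
C^{1/2}\bar\psi_s=\sum_t\bE_{t-1}[K_{t,s}\zeta_t]=\sum_tK_{t,s}\zeta_t-M_s,
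\qquad M_s=\sum_t\big(K_{t,s}\zeta_t-\bE_{t-1}[K_{t,s}\zeta_t]\big).
\]
Applying $\|K^\top\|\le1$ to each coordinate gives $\sum_s\|\sum_tK_{t,s}\zeta_t\|^2\le\sum_t\|\zeta_t\|^2$. Next, $M_s$ is a sum of martingale differences and each row of $K$ has norm at most $1$. Hence
\[
\bE\sum_s\|M_s\|^2\le\bE\sum_t\|\zeta_t\|^2\sum_sK_{t,s}^2\le Hd .
\]
Now use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$.

\emph{(b)} For $s<m\le t$ we have $K_{t,s}=\xi_t^\top J_{t-1}\cdots J_m\,\psi_{m,s}$. For fixed $m$, this block of $K$ therefore has rank at most $d$. Its operator norm is at most $1$, so its squared entries sum to at most $d$. Multiply by $\eta_m$ and sum over $m$. With $\omega_{t,s}=\eta_{s+1}+\dots+\eta_t$, we get
\[
\bE\sum_{s<t}\omega_{t,s}\,\eta_t\|\psi_{t,s}\|_C^2=\bE\sum_{s<t}\omega_{t,s}K_{t,s}^2\le Hd .
\]
Since $\sum_{t>s}\eta_t/\omega_{t,s}\le1+\ln(H/\eta_{s+1})\le\Lambda$, the Cauchy--Schwarz inequality in $t$ completes the proof.
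\end{proof}

\subsection{From Derivatives to Deletions}

We treat two cases together. In the first, $S$ is fixed and $\tilde x_i=x_i$. In the second, $\tilde x_i=x_i'$ and expectations include both samples. Let $\tau_i$ be the least $\tau\ge0$ such that
\[
\tilde x_i\tilde x_i^\top\preceq\tau\sum_{j\notin B,\ j\ne i}x_jx_j^\top,
\]
with $\tau_i=\infty$ if there is none. The following leverage score estimate is essentially from \cite{cohen}.

\begin{lemma}\label{lem:lev}
In both cases, $\bE\sum_i\min\{1,\tau_i\}\le4d$.
\end{lemma}
\begin{proof}
Consider the first case. For $i\notin B$ we have $\tau_i/(1+\tau_i)=x_i^\top(\sum_{j\notin B}x_jx_j^\top)^\dagger x_i$, where the left side is read as $1$ if $\tau_i=\infty$. These numbers sum to at most $d$. Since $\tau_i$ is independent of the event $i\in B$,
\[
(1-q)\,\bE\sum_{i=1}^n\frac{\tau_i}{1+\tau_i}\le d .
\]
Now use $\min\{1,\tau\}\le2\tau/(1+\tau)$ and $q\le1/2$. In the second case, each $\tau_i$ has the same law as in the first case with $S\sim\cD^n$.
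\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_i=\int_0^1|\tilde x_i^\top\partial\bw/\partial V_i|\,dV_i$, with all other variables held fixed. Predictions differ by at most $2\rho$, so
\[
|\tilde x_i^\top(\bw-\bw^{-i})|\le2\rho\,\one[\tau_i>1]+D_i\,\one[\tau_i\le1].
\]
By Lemma~\ref{lem:lev}, the first terms have expected sum at most $8\rho d$.

Neither $D_i$ nor $\tau_i$ depends on $V_i$ or on the event $i\in B$. On this event $V_i$ is uniform. Therefore
\[
\bE\big[D_i\,\one[\tau_i\le1]\big]=\frac1q\,\bE\Big[\one[i\in B,\ \tau_i\le1]\;\Big|\tilde x_i^\top\frac{\partial\bw}{\partial V_i}\Big|\Big].
\]
On the right, all $n$ derivatives are taken along the same trajectory, namely the one that the algorithm follows. This is the purpose of the weights.

Let $\gamma_i=\sqrt{n\tau_i}$ if $i\in B$ and $\tau_i\le1$, and $\gamma_i=0$ otherwise. In the former case $\tilde x_i\tilde x_i^\top\preceq\gamma_i^2C$, because examples outside $B$ have weight $1$. By Lemma~\ref{lem:lev},
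\[
\bE\gamma_{j_s}^2=q\,\bE\sum_{i:\,\tau_i\le1}\tau_i\le4qd .
\]
Using (\ref{eq:deriv}), the Cauchy--Schwarz inequality and Lemma~\ref{lem:response}(a),
\[
\sum_i\bE\big[D_i\,\one[\tau_i\le1]\big]
\le\frac{2\rho}{qH}\,\bE\sum_s\sqrt{\eta_s}\,\gamma_{j_s}\|\bar\psi_s\|_C
\le\frac{2\rho}{qH}\sqrt{4qdH}\,\sqrt{4dH}=\frac{8\rho d}{\sqrt q}.
\]
Since $8\le6/\sqrt q$, we conclude that
\begin{equation}\label{eq:total}
\sum_i\bE|\tilde x_i^\top(\bw-\bw^{-i})|\le14\rho d/\sqrt q .
\end{equation}

For the iterates, repeat the argument with $D_i=\frac1H\sum_t\eta_t\int_0^1|\tilde x_i^\top\partial w_{t-1}/\partial V_i|\,dV_i$. Then $\sum_t\eta_t\|\psi_{t,s}\|_C$ replaces $\|\bar\psi_s\|_C$, and Lemma~\ref{lem:response}(b) gives
\[
\frac1H\sum_t\eta_t\sum_i\bE|\tilde x_i^\top(w_{t-1}-w_{t-1}^{-i})|\le8\rho d+4\rho d\sqrt{\Lambda/q}\le10\rho d\sqrt{\Lambda/q}.
\]
The bounds on $\Delta$ follow from (A1), and the bounds on $\gen$ follow from Lemma~\ref{lem:gen}.
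\end{proof}

\section{Some Implications}\label{sec:impl}

\subsection{The Generalization Error of Plain SGD}

Here the weights appear only in the analysis. The letter $c$ denotes absolute constants.

\begin{theorem}\label{thm:plain}
Assume (A1--3) and $n\ge2$. For every $\cD$, plain SGD satisfies
\[
|\gen(\bw)|\le\frac{c\rho^2}{\alpha}\Big(\frac{d\ln n}{n}\Big)^{3/4},
\qquad
\frac1H\sum_{t=1}^T\eta_t\,|\gen(w_{t-1})|\le\frac{c\rho^2}{\alpha}\Big(\frac{d(\ln n+\sqrt\Lambda)}{n}\Big)^{3/4}.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=d\ln n/n$ for the first bound and $\varepsilon=d(\ln n+\sqrt\Lambda)/n$ for the second. Let $G=L-\hL$. We have $\bE G(w_0)=0$ and $|G(w)-G(w')|\le4\rho^2$ on $\cW$, so we may assume $\varepsilon\le1/4$.

Run $\mathrm{SGD}(q)$ with $q=\sqrt\varepsilon$ and the same indices, and call its iterates $w_t'$. Let $\delta_t=w_t'-w_t$. By the mean value theorem, the two inputs of $\Pi_t$ differ by $(I-\beta\xi\xi^\top)\delta_{t-1}+f\xi$. Here $\xi=\sqrt{\eta_t}\,x_{j_t}$, the number $\beta$ satisfies the conditions of Lemma~\ref{lem:energy}, and $|f|\le\sqrt{\eta_t}\,\rho\,\one[j_t\in B]$. Summing that lemma over $t$ and taking expectations gives
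\begin{equation}\label{eq:close}
\bE\|\bw'-\bw\|_{\hC}^2\le\frac1H\sum_t\eta_t\,\bE\|\delta_{t-1}\|_{\hC}^2\le q\rho^2 .
\end{equation}

Next we claim that with probability at least $1-1/n$, all $w,w'\in\cW$ satisfy
\begin{equation}\label{eq:osc}
|G(w)-G(w')|\le c\big(\rho\sqrt\varepsilon\,\|w-w'\|_{\hC}+\rho^2\varepsilon\big).
\end{equation}
In the seminorm $\max_{x\in\cX}|w^\top x|$, the set $\cW$ has diameter at most $2\rho$. It therefore has a $(\rho/n)$-net of at most $(5n)^d$ points. For two net points let $\Gamma=\bE(x^\top(w-w'))^2$. The variable $(x^\top(w-w'))^2$ lies in $[0,4\rho^2]$. The difference of the two losses is bounded by $2\rho^2$ and has second moment at most $\rho^2\Gamma$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all such pairs satisfy
\[
\Gamma\le2\|w-w'\|_{\hC}^2+c\rho^2\varepsilon,\qquad |G(w)-G(w')|\le c\big(\rho\sqrt{\Gamma\varepsilon}+\rho^2\varepsilon\big).
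\]
Passing from the net to $\cW$ costs $O(\rho^2/n)$, which proves (\ref{eq:osc}).

By (\ref{eq:close}), (\ref{eq:osc}) and Theorem~\ref{thm:main}, each quantity in the statement is at most
$c\rho^2(\varepsilon/\sqrt q+\sqrt{q\varepsilon}+\varepsilon)\le3c\rho^2\varepsilon^{3/4}$.
\end{proof}

\subsection{Linear Regression with Gaussian Noise}

Continuous label noise can take the place of the weights. For a fixed design, the gap between test and training error is governed by the degrees of freedom \cite{efron}. For ordinary least squares with a design of full rank they equal $d$.

\begin{corollary}
Fix $x_1,\dots,x_n$, and let the $y_i$ be independent Gaussians with variance $\sigma^2$ and arbitrary means. Plain SGD with the square loss and $\eta_t\|x_i\|^2\le1$ satisfies
\[
\frac1{\sigma^2}\sum_{i=1}^n\big|\mathrm{Cov}(y_i,\,x_i^\top\bw)\big|\le2d .
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:response} does not use (A1), and here $C=\hC$. After smoothing, $\partial\bw/\partial y_i=\frac1H\sum_{s:j_s=i}\sqrt{\eta_s}\,\bar\psi_s$. By Gaussian integration by parts, the left side is at most
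\[
\frac1H\,\bE\sum_s\sqrt{\eta_s}\,\|x_{j_s}\|_{C^\dagger}\|\bar\psi_s\|_C\le\frac1H\sqrt{Hd}\,\sqrt{4Hd}.\qedhere
\]
\end{proof}

\subsection{Excess Risk}

For constant $q$, the weights cost only a constant factor in the usual excess risk guarantee.

\begin{corollary}
Assume (A1--3), $R=0$ and $q\in(0,1/2]$. For every $w^\star\in\cW$, $\mathrm{SGD}(q)$ satisfies
\[
\bE L(\bw)-L(w^\star)\le\frac32\left(\frac{28\rho^2d}{\alpha n\sqrt q}+\frac{\|w_0-w^\star\|^2+\rho^2\,\bE\|x\|^2\sum_t\eta_t^2}{2H}\right).
\]
\end{corollary}
\begin{proof}
Let $\hL_V=\frac1n\sum_iV_i^2\ell_i$ and $\mu=\bE V_i^2\in[2/3,1]$. Since $\mu\,\bE\ell_i'(\bw^{-i})=\bE[V_i^2\ell_i(\bw^{-i})]$, the proof of Lemma~\ref{lem:gen} and (\ref{eq:total}) bound $\mu\,\bE L(\bw)-\bE\hL_V(\bw)$ by the first term in parentheses. The standard convergence bound for projected SGD on $\hL_V$ bounds $\bE\hL_V(\bw)-\mu L(w^\star)$ by the second term. Add the two and divide by $\mu$.
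\end{proof}

\section{Lower Bounds}\label{sec:lower}

All examples use the square loss, with labels and predictions in $[-1,1]$, so that $\rho=2$ and $\alpha=1$. We take $w_0=0$, and $\cX$ is the convex hull of the instances used. The problem may depend on $n$.

\begin{theorem}\label{thm:lower}
There are problems with $\|x\|\le1$ on which plain SGD with $\eta_t=1$ behaves as follows.
\begin{enumerate}
\item[(a)] For $d=2$ and $n\ge2500$, we have $\gen(w_t)\ge n^{-3/4}/150$ for all $t\ge n$, and $\gen(\bw)\ge n^{-3/4}/300$ for all $T\ge2n$.
\item[(b)] For any $d\ge2$, if $N=n/\lfloor d/2\rfloor$ exceeds an absolute constant and $T=n$, then $\gen(\bw)\ge N^{-3/4}/(3\ln^{16}N)$.
\item[(c)] For $d=3$, with $R=0$ and $\cW$ a polytope, if $T=n$ is large enough then $\gen(\bw)\ge n^{-5/6}/\ln^{16}n$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:plain} up to logarithmic factors. Part (c) rules out the rate $d/n$ in the setting of \cite{gss}, where there is no penalty.

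The three examples share one mechanism. A coordinate $a$ stores the sign of the latest label. A second coordinate $u$, on which the loss does not depend, drifts according to this sign and so accumulates the labels. It then leaks back into $a$. The drift comes from a kink, which the iterates always jump over. Derivatives along the trajectory therefore do not register it.

\subsection{An Example in the Plane}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Write $w=(a,u)$. Let $x=(1,0)$, and let $y$ be a uniform sign. Set
\[
r=\sqrt{2/n},\qquad\kappa=n^{-1/4}/20,\qquad g=2\kappa-r/2\ge0,\qquad M=1/(8\kappa),
\]
\[
\cW=[-1,1]\times[-M,M],\qquad R(a,u)=\tfrac12|a-gu|+\tfrac12(a-ru)^2 .
\]
Let $\sigma_t=y_{j_t}$. The input of $\Pi_t$ is $(\sigma_t,u_{t-1})$. Replace $|a-gu|$ by its lower bound $\sigma_t(a-gu)$. The resulting quadratic problem has the solution
\[
a_t=\frac{\sigma_t}4+\frac r2\,u_t,\qquad u_t=\mathrm{clip}_{[-M,M]}\big(\theta(u_{t-1}+\kappa\sigma_t)\big),\qquad\theta=\frac n{n+1}.
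\]
Here $\sigma_t(a_t-gu_t)\ge\frac14-2\kappa M=0$. The lower bound is thus attained, and this is the true update.

Let $Z_t=u_t/\kappa$, which is clipped at $\pm50\sqrt n$, and let $\bar y=\frac1n\sum_iy_i$. Since $L(w)-\hL(w)=\bar ya$ and $\bE[\bar y\sigma_t]=1/n$, exchangeability gives
\[
\gen(w_t)\ge\frac{r\kappa}2\,\bE[y_1Z_t]=\frac{r\kappa}4\,\bE[Z_t^+-Z_t^-],
\]
where $Z^\pm$ are the runs with $y_1=\pm1$ and all other randomness shared. The recursion is monotone, so $Z_t^+\ge Z_t^-$ and $\gen(w_t)\ge0$ for every $t$.

Given $S$ and the past, $(Z_{t-1}+\sigma_t)^2$ has mean $Z_{t-1}^2+2\bar yZ_{t-1}+1\le Z_{t-1}^2/\theta+n\bar y^2+1$. Hence $\bE Z_t^2\le\theta\,\bE Z_{t-1}^2+2\theta^2$, and by induction $\bE Z_t^2\le2n$.

Now let $t\ge n$ and consider the last $n$ steps. Up to the first clipping among them, the values to be clipped are
\[
\theta^k\Big(Z_{t-n}+\sum_{l\le k}\theta^{1-l}\sigma_{t-n+l}\Big),\qquad k\le n .
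\]
Write $\sigma=\bar y+(\sigma-\bar y)$, and use $\theta^{-n}\le e$ and Doob's inequality. The largest absolute value of these expressions has $L^2$ norm at most $(\sqrt2+e+2e)\sqrt n\le10\sqrt n$. So a clipping occurs in these steps with probability at most $0.04$, and it occurs in one of $Z^\pm$ with probability at most $0.08$.

Index $1$ is drawn in these steps with probability at least $1-1/e$. If it is drawn and neither run is clipped, then $Z_t^+-Z_t^-\ge2\theta^n\ge2/e$. Therefore
\[
\gen(w_t)\ge\frac{r\kappa}{2e}\Big(1-\frac1e-0.08\Big)\ge\frac{r\kappa}{10}\ge\frac{n^{-3/4}}{150}.
\]
The bound for $\bw$ follows because $L-\hL$ is linear.
\end{proof}

\subsection{Higher Dimensions and Projected SGD}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and (c)]
Let $p=1/\lfloor d/2\rfloor$ in (b) and $p=n^{-1/3}$ in (c). Put $N=np$, $m=\ln N$, $\epsilon=m^{-8}$, and
\[
v=p\epsilon,\qquad r=N^{-1/2}\epsilon,\qquad g=pN^{-1/4}\epsilon,\qquad M=N^{1/4}\epsilon^{1/2}.
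\]
Asymptotic notation refers to $N\to\infty$, uniformly in $p$. We have $g\le v$, $gM=o(v)$ and $rM=o(1)$. In (c) we also have $v=r$. For a pair $(a,u)$ write $b=a-ru$ and $z=va-gu$, and let $Q=\{(a,u):|b|\le\frac12,\ |u|\le M\}$.

\begin{itemize}
\item In (b), let $\cW=Q^{1/p}$, with an extra coordinate fixed at $0$ if $d$ is odd. Let $R$ be the sum of $|z|$ over the $1/p$ blocks. The instance $x$ is the unit vector of the coordinate $a$ of a uniformly chosen block, and $y$ is a uniform sign.
\item In (c) there is one block. Let $\cW=\{(a,u,h):(a,u)\in Q,\ |z|\le h\le1\}$ and $R=0$. With probability $p$, $x=(1,0,0)$ and $y$ is a uniform sign. Otherwise $x=(0,0,1)$ and $y=-1$.
\end{itemize}

Fix a block. Call an example a \emph{hit} if its instance is the unit vector of this block's $a$, and use the same word for a step that draws such an example. Let $\hat p$ be the fraction of hits in $S$, and let $\nu$ be the sum of their labels divided by $n$. Let $\sigma_t$ be the label of the latest hit up to step $t$, with $\sigma_t=0$ if there is none. Let $A_t$ be the number of steps since that hit, and let $\Sigma_t=\sum_{s\le t}\sigma_s$.

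\medskip\noindent\emph{Step 1: a typical event.}
With probability $1-e^{-\Omega(m^2)}$, the following hold.
\begin{enumerate}
\item[(i)] $|\hat p-p|$ and $|\nu|$ are at most $mpN^{-1/2}$. At most $2N$ steps are hits. Every stretch of steps without a hit has length at most $m^2/p$.
\item[(ii)] For all $t\le n$, the labels of the hits up to step $t$ sum to $O(m\sqrt N)$. Both $\Sigma_t$ and $\sum_{s\le t}\sigma_s(\frac12-vA_s)$ are $O(m^3\sqrt N/p)$.
\end{enumerate}
Part (i) follows from Chernoff bounds and a union bound over $O(N)$ time windows. For (ii), condition on $S$ and on the times of the hits, satisfying (i). The labels of the hits are then i.i.d.\ signs with mean $\nu/\hat p=O(mN^{-1/2})$. Each sum combines at most $2N$ of them, with coefficients $1$ in the first sum and $O(m^2/p)$ in the other two. Apply Hoeffding's inequality at each hit time. Between hits, the last two sums change by $O(m^2/p)$.

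\medskip\noindent\emph{Step 2: one update.}
Before the first hit the block stays at the origin. From then on write $\sigma=\sigma_t$. Suppose that $|u_{t-1}|\le M/2$ and, if step $t$ is not a hit, that $\sigma b_{t-1}\ge1/3$. We claim that $\Pi_t$ adds
\[
-\lambda\sigma(v,-g)-\mu\sigma(1,-r)
\]
to the coordinates $(a,u)$ of its input, where:
\begin{itemize}
\item at a hit, $\mu$ is such that $\sigma b_t=\frac12$, with $\lambda=1$ in (b) and $0\le\lambda\le2v$ in (c);
\item at other steps, $\mu=0$, with $\lambda=1$ in (b) and $\lambda=1+O(r)$ in (c).
\end{itemize}

To see this, relax the problem that defines $\Pi_t$. Replace $|z|$ by $\sigma z$, replace $Q$ by the half-plane $\sigma b\le\frac12$, and drop the constraint $h\le1$. The optimality conditions give the displayed form with $\lambda,\mu\ge0$. In (b), $\lambda=1$. In (c), $h$ increases by $\lambda$, and $\lambda>0$ forces $h_t=\sigma z_t$.

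At a hit the input has $a=\sigma$. In (c) it also has $h\ge0$, so $\lambda>0$ implies $\lambda\le\sigma z_t\le v+gM\le2v$. In both cases,
\begin{equation}\label{eq:mu}
\sigma b_t=1-\sigma ru_{t-1}-\lambda(v+rg)-\mu(1+r^2).
\end{equation}
The constraint $\sigma b_t\le\frac12$ then forces $\mu>0$, so it is tight.

At other steps $\mu=0$ satisfies the optimality conditions, because the term with $\lambda$ decreases $\sigma b$. In (c) the input then has $h=-1$, so $\lambda=(1+\sigma z_{t-1})/(1+v^2+g^2)=1+O(r)$.

In every case $u$ moves by $o(1)$ and $\sigma b_t\ge\frac14$. Hence $(a_t,u_t)\in Q$ and $\sigma z_t>0$. In (c), $h_t\le2v$ by induction. The solution of the relaxed problem therefore solves the original one.

\medskip\noindent\emph{Step 3: the trajectory.}
By (\ref{eq:mu}), a hit changes $u$ by $\sigma c_0+O(r^2M)$, where $c_0$ is a fixed number with $|c_0-g|\le r$. Any other step changes $u$ by $\sigma g+O(rg)$ and $b$ by $-\sigma v+O(rv)$. On the typical event we obtain
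\[
u_t=g\Sigma_t+O\big(rm\sqrt N+Nr^2M+nrg\big)=g\Sigma_t+O(\epsilon^2N^{1/4}),
\qquad b_t=\sigma_t\big(\tfrac12-vA_t\big)+O(r).
\]
In particular $|u_t|=O(M/m)$ and $\sigma_tb_t=\frac12-o(1)$. By induction, the hypotheses of Step 2 hold throughout. Averaging $a_t=b_t+ru_t$ over $0\le t<n$ and using (ii) gives
\begin{equation}\label{eq:abar}
\bar a=rg\bar\Sigma+O(\epsilon^3N^{-1/4}),\qquad \bar a^2=O(N^{-1/2}),
\end{equation}
where $\bar\Sigma=\frac1n\sum_{t<n}\Sigma_t$.

\medskip\noindent\emph{Step 4: the generalization error.}
The difference $L(\bw)-\hL(\bw)$ is the sum over the blocks of
\[
X=\nu\bar a+(p-\hat p)\big(\bar a^2/2-\bar h-\bar h^2/2\big),
\]
where $\bar h=0$ in (b). In (c), $\bar h\le2r$ on the typical event. Both $\nu$ and $p-\hat p$ have $L^2$ norm at most $pN^{-1/2}$. By (\ref{eq:abar}), the typical event contributes $O(p\epsilon^3N^{-3/4})=o(rg)$ to $\bE|X-rg\nu\bar\Sigma|$. On its complement the difference is $O(N(|\nu|+|p-\hat p|))$, so by the Cauchy--Schwarz inequality the complement also contributes $o(rg)$.

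If $\hat p>0$, then $\bE[\sigma_s\mid S]=(\nu/\hat p)(1-(1-\hat p)^s)$. Moreover $\bE[\nu^2\mid\hat p]=\hat p/n$. Hence $\bE[\nu\sigma_s]=\frac1n\Pr(\text{a hit occurs by step }s)$, and $\bE[\nu\bar\Sigma]=\frac12-o(1)$. Thus
\[
\bE X=\big(\tfrac12+o(1)\big)\,rg=\big(\tfrac12+o(1)\big)\,pN^{-3/4}m^{-16}.
\]
In (b) there are $1/p$ blocks. In (c), $pN^{-3/4}=n^{-5/6}$ and $m=\frac23\ln n$.
\end{proof}

\subsection{The Last Iterate}

For arbitrary step sizes, some averaging over time is necessary in Theorems~\ref{thm:main} and~\ref{thm:plain}. One large step from the ERM can already produce the slow rate.

\begin{proposition}
Fix $q\in[0,1/2]$. For all large $n$ there are a problem with $d=2$ and $R=0$, and step sizes satisfying (A3), for which $\mathrm{SGD}(q)$ has $\gen(w_T)=\Omega(n^{-1/2})$.
\end{proposition}
\begin{proof}
Let $\cW=\{(a,u):|u|\le\frac14,\ |a-u|\le\frac12\}$ and $0<r\le1$. With probability $\frac12$, let $x=(1,r)$ and let $y$ be a uniform sign. Otherwise let $x=(1,-r)$ and $y=0$. Then $\gen(w_T)=\bE[\bar ya_T]+O(r)$. Take $\eta_t=1/(2\sqrt t)$ for $t<T$ and $\eta_T=1/(1+r^2)$. For fixed $n$ we let $T\to\infty$ and then $r\to0$.

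Let $\chi=\sum_iV_i^2y_i/\sum_iV_i^2$. Outside an event of probability $e^{-\Omega(n)}$, both instances occur and $|\chi|<\frac14$. The weighted empirical risk is then strongly convex, so $w_{T-1}$ converges in probability to its minimizer. Minimizing over $a\in\reals$ leaves a quadratic in $u$ whose vertex is $\chi/r$ times a positive number independent of $r$. Hence the minimizer over $\cW$ tends to $(\chi,\frac14\mathrm{sign}\,\chi)$ as $r\to0$.

Let $\pi_u(s)$ be the first coordinate of the projection of $(s,u)$ onto $\cW$. In the limit, $a_T$ is within $|\chi|$ of $\pi_u(V_{j_T}^2y_{j_T})$, where $u=\frac14\mathrm{sign}\,\chi$. We have $\pi_{-u}(-s)=-\pi_u(s)$, and for $s\in[0,1]$,
\[
\pi_{1/4}(s)+\pi_{1/4}(-s)=\tfrac12\big(s-\tfrac14\big)_+-\big(s-\tfrac34\big)_+\ge0,
\]
with value $\frac18$ at $s=1$. Thus $\kappa_0:=\bE\pi_{1/4}(V_1^2y_1)\ge1/64$. By the law of large numbers, $\bE[a_T\mid S,V]-\kappa_0\,\mathrm{sign}\,\chi\to0$ in $L^2$ as $n\to\infty$. Finally, $n^{-1/2}(\sum_iy_i,\sum_iV_i^2y_i)$ is asymptotically normal with positive correlation. So $\sqrt n\,\bE[\bar y\,\mathrm{sign}\,\chi]$ has a positive limit, and the claim follows.
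\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Stability and Exp-concavity}

Koren and Levy \cite{kl} used average stability to obtain the rate $d/n$ for regularized exp-concave ERM. Gonen and Shalev-Shwartz \cite{gss} removed the regularizer for generalized linear models. Our question, and the idea of preconditioning only in the analysis, come from the latter paper.

Since $\gen$ equals the expected replace-one average stability \cite{ssss}, Theorem~\ref{thm:lower}(c) shows that their assertion about SGD cannot hold for all step sizes allowed by (A3). It does not affect their results on ERM, or on runs whose optimization error is negligible. Localized uniform convergence \cite{bbm} likewise improves on $\sqrt{d/n}$ when the optimization error is small. Theorems~\ref{thm:main} and~\ref{thm:plain} have no such requirement.

\subsection{Stability of SGD}

The bounds for convex losses in \cite{hardt}, and their data-dependent refinements \cite{kuz,lei}, grow with the training time unless the objective is strongly convex. Zhang et al.\ \cite{zhang} showed that this growth is unavoidable for uniform stability. For losses like ours they also proved a bound that holds at all times. It scales inversely with a proxy for the smallest nonzero eigenvalue of $\hC$, and it ties the step size to a ridge parameter.

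The closest recent work is by Vary, Farghly, Kuzborskij and Rebeschini \cite{vary}, who study the average stability of multi-pass preconditioned SGD. Their losses need not be generalized linear or Lipschitz. Their bounds for strongly convex losses depend on how well the preconditioner matches the curvature, and for a fixed step size $\eta$ they contain a term of order $\sqrt{\eta/n}$. Their bound under the Polyak--\L{}ojasiewicz condition concerns the excess risk and contains the optimization error. Theorem~\ref{thm:main} has none of these terms. Theorem~\ref{thm:plain} shows that in our setting even plain SGD beats $n^{-1/2}$ at a fixed step size.

\subsection{Reweighting and Linearization}

Continuous random weights go back to the Bayesian bootstrap \cite{rubin}. Derivatives with respect to weights form the infinitesimal jackknife, which is usually analyzed as an approximation to deletion under regularity conditions \cite{giordano}. The stability of SGD on bootstrap samples is studied in \cite{cl}, and risk estimates along the trajectory of proximal SGD in \cite{tb}. The device of a random scale that turns a finite difference into an expected derivative is known in nonsmooth optimization \cite{cmo,zc}. Here it is used to place all $n$ deletions on one trajectory. The construction in Theorem~\ref{thm:lower}(a) was suggested by the classical fact that a nonconvex function on $\{\pm1\}^n$ with Euclidean Lipschitz constant $1$ can fluctuate by order $n^{1/4}$.

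\subsection{What Remains Open}

The matching lower bounds use a nonsmooth penalty $R$. For $R=0$ and fixed $d\ge3$, we place the worst-case rate of plain averaged SGD between $n^{-5/6}$ and $n^{-3/4}$, up to logarithmic factors, and we do not determine it. Our results hold in expectation and for sampling with replacement. High-probability bounds and random reshuffling are not covered.

\end{document}
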